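# Finitely Imbalanced Logistic Regression: How Often Can the Slope Repeat?

Claude

*Autonomous unpublished manuscript*

## Abstract

Owen (2007) found the limit of the logistic regression slope when $n$ rare cases are held fixed and the size $N$ of the common class tends to infinity. We ask how often the slope can take the same value along the way. Under a mild support condition, and in any dimension, a nonzero value occurs at most $2n-1$ times, counting $N=\infty$. A nonzero limit is approached at an exact rate $N^{-k}$ with $k\le 2n-1$. For every sample of $n$ distinct points, each bound is attained by some common class. For general class distributions we determine when the slope does not depend on the class ratio. With one predictor this happens only if the logistic model is exactly right, which is a converse to the classical case-control invariance. The converse is stable, with a logarithmic modulus that cannot be improved. Also with one predictor, imbalance steadily shrinks the slope when the true log odds are concave and inflates it when they are convex.

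**Keywords:** case-control sampling, class weights, Gauss quadrature, misspecification, rare events

## 1. Introduction

The class ratio in a logistic regression is often chosen by the analyst. Controls are recruited in a fixed proportion to cases, legitimate transactions are subsampled, and rare events are given extra weight. If the logistic model holds, these choices move only the intercept. In practice the model seldom holds, and the slope traces out a path as the ratio varies.

Owen (2007) identified one end of this path. He fixed the predictors $x_1,\dots,x_n\in\mathbb R^d$ of the rare cases, represented the common class by a distribution $F_0$ carrying weight $N$, and showed that as $N\to\infty$ the slope tends to the solution $b$ of

$$\frac{\int x\,e^{x'b}\,dF_0(x)}{\int e^{x'b}\,dF_0(x)}=\bar x. \tag{1}$$

Can this limit be exact at a finite $N$? More generally, at how many class ratios can a wrong model imitate a right one by returning the same slope?

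Our main result (Theorems 5 and 7) is that

$$\#\{N\in(0,\infty]:\ \text{the slope at } N \text{ equals } b\}\le 2n-1, \tag{2}$$

unless $F_0$ is concentrated on the hyperplanes $x'b=x_i'b$, and that equality can hold at any $2n-1$ prescribed finite values of $N$. The bound involves neither $d$ nor $F_0$. It arises for the same reason that an $n$ point Gauss rule is exact through degree $2n-1$ and no further. Behind it is an identity that turns the two coupled score equations into a linear condition on a single signed measure.

Section 2 works through three examples. Section 3 sets up the notation and proves the identity. Section 4 proves (2) and the matching bound on the rate of convergence to (1). It then treats general class distributions, for which it describes constant and nearly constant paths and gives a condition for monotone ones. Section 5 applies the results to Gaussian classes and to an unexplained feature of Owen's drug discovery example. Section 6 discusses model checking.

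We close this section with earlier work. Invariance of the slope under a correct model goes back to Anderson (1972) and Prentice and Pyke (1979). Xie and Manski (1989), Scott and Wild (2002) and Fithian and Hastie (2014) show that under misspecification the fit generally depends on the sampling ratio. We know of no earlier description of the exceptions, or bound on their number. The closest statement about the whole path is by Owen and Roediger (2014): the slope vanishes exactly when the class means agree, and for $d=1$ it has the sign of their difference. Their result settles the value $b=0$, and (2) concerns all the other values. The limit (1) has been extended to other links by Sei (2014), and to other losses and a sampled common class by Glasserman and Li (2021). Goldman and Zhang (2022) find the $N^{-1/2}$ fluctuation caused by that sampling, whereas our rates concern the deterministic effect of $N$. Theorem 8 has two relatives. Buja et al. (2019) tie correct specification to invariance under all reweightings of the predictors, while we vary only one class weight. Lee and Chun (2026) show that local means computed with Gaussian or Matérn kernels determine a distribution.

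## 2. Worked Examples

Write $\rho=n/N$ and let $\beta(\rho)$ be the fitted slope, so that $\beta(0)$ is the limit (1). All three examples have $d=1$.

First let $F_0$ put mass $4/5$ at $-1$ and $1/5$ at $1$, and take a single rare case at $0$. With $B=e^{\beta(\rho)}>2$, the score equations reduce to

$$\rho=\frac{2(B^2-4)(B+4)}{15B(B+1)}.$$

The slope never repeats, and it decreases to $\log 2$ with error asymptotic to $15/(16N)$.

Next take two rare cases, at $\pm1$, and let $F_0$ be proportional to the weights $w(x)$ in Table 1. Try the slope $\log 2$ with intercept $\log s$, and put $z=2^x$. After $\rho$ is eliminated, the score equations require that

$$\sum_x w(x)\,z\,\frac{(4+5s)x+3s}{1+sz} \tag{3}$$

vanish. Table 1 shows that (3) has a zero of order three at $s=0$. By Lemma 4 below, $\beta(\rho)-\log2$ has exact order $N^{-3}$. Theorem 6 shows that two rare cases allow no faster rate.

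| $x$ | $-2$ | $0$ | $1$ | $2$ | Sum |
|---|---:|---:|---:|---:|---:|
| $w(x)$ | 3648 | 1900 | 852 | 15 | 6415 |
| Coefficient of $s^0$ | −7296 | 0 | 6816 | 480 | 0 |
| Coefficient of $s^1$ | −4560 | 5700 | 0 | −1140 | 0 |
| Coefficient of $s^2$ | 1140 | −5700 | 0 | 4560 | 0 |
| Coefficient of $s^3$ | −285 | 5700 | 0 | −18240 | −12825 |

*Table 1: Weights for the second example, and exact Taylor coefficients of the terms in (3).*

Finally let $F_0=N(0,1)$, and let the rare class have a distribution $F_1$ on the integers, with masses proportional to $e^{-(x-1)^2/2}$. Completing the square shows that $F_1$ and $N(1,1)$ give the same expectations to $e^{lx}$ and $xe^{lx}$ for every integer $l$. This is the device by which Leipnik (1981) matched the lognormal moments. The coefficients $g_j$ of Lemma 4 depend on $F_1$ only through these expectations, so they all vanish, as they do for $N(1,1)$. Thus $\beta(\rho)-1=o(\rho^k)$ for every $k$. Even so, Theorem 8 shows that the path is not constant.

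## 3. Notation

Let $F_0$ and $F_1$ be the distributions of $X\in\mathbb R^d$ given $Y=0$ and $Y=1$, with finite means $\mu_0$ and $\mu_1$. Put $\sigma(t)=e^t/(1+e^t)$. For $\rho>0$ the log likelihood is

$$\ell_\rho(\alpha,\beta)=\rho\int\log\sigma(\alpha+x'\beta)\,dF_1(x)+\int\log\sigma(-\alpha-x'\beta)\,dF_0(x).$$

If $F_1$ is the empirical distribution of $x_1,\dots,x_n$ and $\rho=n/N$, then $N\ell_\rho$ is Owen's log likelihood without centering. We allow any real $N>0$. If $F_0$ is empirical too, we have class weighted logistic regression on a fixed data set.

### 3.1 Overlap and Tail Conditions

We assume throughout that no $(\alpha,\beta)\ne0$ has $\alpha+x'\beta\ge0$ almost surely under $F_1$ and $\alpha+x'\beta\le0$ almost surely under $F_0$. Then $\ell_\rho$ is strictly concave and tends to $-\infty$ along every ray, so it has a unique maximizer $(\alpha(\rho),\beta(\rho))$.

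Statements about $\rho=0$ need more. Following Owen, $F_0$ *surrounds* $x_*$ if there are $\varepsilon,\delta>0$ with $F_0\{(x-x_*)'\omega>\varepsilon\}>\delta$ for all unit vectors $\omega$. This holds when $x_*$ is interior to the convex hull of the support of $F_0$. By *Owen's conditions* we mean that $F_0$ surrounds $\mu_1$ and that $\int e^{x'\beta}d(F_0+F_1)<\infty$ for all $\beta$. They imply the overlap assumption. They also make $\int e^{(x-\mu_1)'\beta}dF_0$ strictly convex and coercive. Its minimizer, denoted $\beta(0)$, is the unique solution of (1) with $\bar x=\mu_1$.

### 3.2 The Score Equations

With $s=e^\alpha$, define

$$R(s,\beta)=\frac{\int\sigma(\alpha+x'\beta)\,dF_0(x)}{\int\sigma(-\alpha-x'\beta)\,dF_1(x)},\qquad
G(s,\beta)=\iint\frac{(\tilde x-x)\,e^{x'\beta}}{(1+se^{x'\beta})(1+se^{\tilde x'\beta})}\,dF_0(x)\,dF_1(\tilde x).$$

Setting $R(0,\beta)=0$ makes $R(\cdot,\beta)$ an increasing homeomorphism of $[0,\infty)$. The equation $\partial\ell_\rho/\partial\alpha=0$ says that $R(s,\beta)=\rho$. When it holds,

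$$\frac{\partial\ell_\rho}{\partial\beta}=\frac{s\,G(s,\beta)}{\int\sigma(-\alpha-x'\beta)\,dF_1(x)}. \tag{4}$$

Therefore

$$\beta(\rho)=b\iff G(s,b)=0\ \text{ at the } s \text{ for which } R(s,b)=\rho. \tag{5}$$

Under Owen's conditions (5) holds for $\rho=0$ as well.

### 3.3 Technical Lemmas

Fix a candidate slope $b$. Let $P_0$ and $P_1$ be the distributions of $T=X'b$ under $F_0$ and $F_1$. Define

$$h(w)=\frac{w}{e^w-1},\quad h(0)=1,\qquad \kappa(t,u)=e^u\,h(u-t).$$

The function $h$ is smooth, with $0<h(w)\le1+|w|$. It is log-concave because $(\log h)''(w)=\{2\sinh(w/2)\}^{-2}-w^{-2}<0$. The kernel $\kappa$ is symmetric because $e^wh(w)=h(-w)$.

Consider the finite measure $d\Pi(t,u)=h(u-t)\,dP_0(t)\,dP_1(u)$. Let $Q_0$ and $Q_1$ be its $t$ and $u$ marginals, and put

$$\nu=Q_1-Q_0.$$

Then $\nu$ has total mass zero, and each $Q_y$ has a strictly positive density with respect to $P_y$. Note that $\nu$ depends on $b$ but not on the intercept or the class ratio.

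**Lemma 1** *For $s>0$, and under Owen's conditions also for $s=0$,*

$$b'G(s,b)=\int\frac{e^v}{1+se^v}\,d\nu(v). \tag{6}$$

**Proof:** Since $(u-t)e^t=h(u-t)(e^u-e^t)$,

$$\frac{(u-t)e^t}{(1+se^t)(1+se^u)}=h(u-t)\left(\frac{e^u}{1+se^u}-\frac{e^t}{1+se^t}\right).$$

Integrate with respect to $dP_0(t)\,dP_1(u)$. $\square$

We will also use (6) in the form

$$D(a)\equiv e^a\,b'G(e^a,b)=\int\sigma(a+v)\,d\nu(v). \tag{7}$$

The next lemma says that $\nu$ measures lack of fit. Its proof is the usual Dirichlet form argument for reversible Markov chains.

**Lemma 2** *We have $\nu=0$ if and only if $dP_1(t)=e^{c+t}\,dP_0(t)$ for some $c\in\mathbb R$.*

**Proof:** If $dP_1=e^{c+t}dP_0$ then $d\Pi=e^c\kappa(t,u)\,dP_0(t)\,dP_0(u)$ is symmetric, so $\nu=0$.

Conversely, let $p_0$ and $p_1$ be densities with respect to $P_0+P_1$. Put $dM=(p_0+e^{-t}p_1)\,d(P_0+P_1)$ and $f=e^{-t}p_1/(p_0+e^{-t}p_1)\in[0,1]$. Then $d\Pi=\kappa(t,u)(1-f(t))f(u)\,dM(t)\,dM(u)$. Averaging over the exchange of $t$ and $u$ gives

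$$\int f\,d\nu=\iint\{f(u)-f(t)\}\,d\Pi=\frac12\iint\kappa(t,u)\{f(u)-f(t)\}^2\,dM(t)\,dM(u).$$

If $\nu=0$, then $f$ is constant almost everywhere. The constant is neither $0$ nor $1$, because both $P_y$ are probability measures. Hence $p_1/p_0=e^tf/(1-f)$ has the stated form. $\square$

Next we record the uniqueness theorem for Stieltjes transforms in the form that we need.

**Lemma 3** *Let $\eta$ be a finite signed measure on $\mathbb R$. If $\int\{\sigma(a+v)/\sigma(v)\}\,d\eta(v)=0$ for a set of $a$ having a finite accumulation point, then $\eta=0$.*

**Proof:** With $s=e^a$ and $q=\sigma(v)\in(0,1)$, the integral is $s\int\{1+(s-1)q\}^{-1}d\eta$. This is analytic for $\operatorname{Re}s>0$, so it vanishes there. Expanding at $s=1$ gives $\int q^j\,d\eta=0$ for all $j\ge0$, and polynomials are dense in $C[0,1]$. $\square$

The last lemma describes the path near $\rho=0$. Write $c_0=\int e^{x'b}dF_0$ and $L(x)=e^{x'b}/c_0$. Let $F_b$ be the tilted distribution $dF_b=L\,dF_0$, and let $V$ be its covariance matrix.

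**Lemma 4** *Assume Owen's conditions and let $b=\beta(0)$. As $s\downarrow0$ there is an asymptotic expansion $G(s,b)\sim\sum_{j\ge0}g_js^j$, with $g_0=0$ and*

$$b'g_j=(-1)^j\int e^{(j+1)v}\,d\nu(v). \tag{8}$$

*If $k\geq1$ and $g_j=0$ for all $j<k$, then $\beta(\rho)=b+c_0^{-k-1}V^{-1}g_k\,\rho^k+o(\rho^k)$. In particular,*

$$\beta(\rho)=b+\rho\,V^{-1}\int(x-\mu_1)L(x)\,d(F_b-F_1)(x)+o(\rho). \tag{9}$$

**Proof:** Expand the denominators in $G$ and in (6) as finite geometric series with remainders. The remainders are integrable by the tail condition, which gives the expansion and (8).

The tail condition also makes $(\tau,\beta)\mapsto G(\tau^2,\beta)$ smooth. It vanishes at $(0,b)$, where its Jacobian in $\beta$ is $-c_0V$ because $F_b$ has mean $\mu_1$. This matrix is invertible because $F_0$ surrounds a point. The implicit function theorem gives a continuous $\tilde\beta(s)$, for small $s\ge0$, with $\tilde\beta(0)=b$ and $G(s,\tilde\beta(s))=0$. Integrating the Jacobian along the segment from $b$ to $\tilde\beta(s)$ yields

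$$\tilde\beta(s)-b=\{(c_0V)^{-1}+o(1)\}\,G(s,b).$$

Now $R(s,\tilde\beta(s))$ is continuous and equals $c_0s(1+o(1))$. So every small $\rho$ equals $R(s,\tilde\beta(s))$ for some $s\sim\rho/c_0$, and then $\beta(\rho)=\tilde\beta(s)$ by (5). Finally,

$$g_1=\iint(x-\tilde x)e^{x'b}(e^{x'b}+e^{\tilde x'b})\,dF_0(x)\,dF_1(\tilde x)=c_0^2\int(x-\mu_1)L\,d(F_b-F_1),$$

which gives (9). $\square$

## 4. Main Results

### 4.1 Finitely Many Rare Cases

In this subsection $F_1$ is the empirical distribution of $x_1,\dots,x_n$. Let $u_1<\dots<u_m$ be the distinct values of $x_i'b$, so $m\le n$, and put $z_i=e^{u_i}$. Our support condition is

$$P_0(\{u_1,\dots,u_m\})<1. \tag{10}$$

It holds for every $b\neq0$ if $F_0$ has a density, or if $F_0$ surrounds each $x_i$. When $F_0$ is empirical, it asks only for one common case whose value of $x'b$ is shared by no rare case.

**Theorem 5** *If $b$ satisfies (10), then $\beta(\rho)=b$ for at most $2m-1$ values of $\rho\in(0,\infty)$. Under Owen's conditions the same bound holds for $\rho\in[0,\infty)$.*

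**Proof:** Suppose that there are $2m$ such values. By (5), $G(s_j,b)=0$ for distinct $s_1,\dots,s_{2m}\ge0$. Write $z=e^v$. By Lemma 1, and because its total mass is zero, $\nu$ annihilates the $2m+1$ functions

$$1,\quad\frac z{1+s_1z},\quad\dots,\quad\frac z{1+s_{2m}z}.$$

These are linearly independent, since the nonconstant ones have distinct poles (the pole is at infinity if $s_j=0$). Each has the form $p(z)/\Omega(z)$, where $\Omega(z)=\prod_j(1+s_jz)$ and $p$ is a polynomial of degree at most $2m$. By counting dimensions, $\nu$ annihilates every function of that form.

Take $p(z)=\prod_{i=1}^m(z-z_i)^2$. Then $p/\Omega$ has integral zero under $Q_1$. By (10) it has a strictly positive integral under $Q_0$. This is a contradiction. $\square$

The same count applies when all of the repetitions merge at $N=\infty$.

**Theorem 6** *Assume Owen's conditions, and suppose that $b=\beta(0)$ satisfies (10). Then there are an integer $k$ with $1\le k\le2m-1$ and a vector $A\neq0$ such that*

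$$\beta(n/N)=b+A\,N^{-k}+o(N^{-k})\quad\text{as } N\to\infty.$$

**Proof:** By Lemma 4 it is enough to show that $g_0,\dots,g_{2m-1}$ are not all zero. If they were, then by (8) the measure $\nu$ would annihilate $1,z,\dots,z^{2m}$. It would then annihilate $\prod_i(z-z_i)^2$, contradicting (10) as before. $\square$

Neither bound can be lowered, whatever the rare sample is.

**Theorem 7** *Let $x_1,\dots,x_n\in\mathbb R^d$ and $b\ne0$ be given, with $m$ distinct values among the $x_i'b$. Each of the following can be achieved by some $F_0$ of bounded support that surrounds $\bar x$ and every $x_i$.*

*(a) $\beta(\rho_j)=b$ at any prescribed distinct ratios $\rho_1,\dots,\rho_{2m-1}>0$.*

*(b) $\beta(0)=b$, and $k=2m-1$ in Theorem 6.*

**Proof:** In case (b) put $\rho_1=\dots=\rho_{2m-1}=0$. We will arrange that $Q_1/\Omega$ is a Gauss rule for $Q_0/\Omega$, for a suitable polynomial $\Omega$. Both measures depend on $P_0$, so a fixed point argument is needed.

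*Step 1: a measure with a given Gauss rule.* We use standard facts about Jacobi matrices, meaning symmetric tridiagonal matrices with positive off-diagonal entries (Gautschi, 2004). The relation $\int z^l\,d\gamma=(J^l)_{11}$, for $l\ge0$, is a homeomorphism between probability measures $\gamma$ with $m$ atoms and $m\times m$ Jacobi matrices $J$. The atoms are the eigenvalues of $J$. The eigenvalues of successive leading submatrices interlace strictly.

Given $\gamma$ with atoms $z_1,\dots,z_m$, extend $J$ to a Jacobi matrix $\tilde J$ of order $2m$, with new diagonal entries $z_1$ and new off-diagonal entries $z_1/4$. Let $\tilde\gamma$ be its measure. It depends continuously on $\gamma$. It has $2m$ atoms, including one below $z_1$ and one above $z_m$. The atoms lie in $[z_1/2,3z_m/2]$, because $\tilde J$ is within $z_1/2$ of $J\oplus z_1I$ in operator norm. Also,

$$\int z^l\,d\tilde\gamma=\int z^l\,d\gamma,\qquad 0\le l\le2m-1, \tag{11}$$

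because a nearest neighbor walk needs $2m$ steps to go from index $1$ to index $m+1$ and back. We extend $\gamma\mapsto\tilde\gamma$ to measures of any positive mass by scaling.

*Step 2: the distribution of $X'b$.* Choose $K$ with $[z_1/2,3z_m/2]\subset[e^{-K},e^K]$. Put

$$H(t)=\sum_{i=1}^mP_1\{u_i\}\,h(u_i-t),\qquad \pi_i(t)=P_1\{u_i\}\,h(u_i-t)/H(t),$$

and let $\delta>0$ be the minimum of $\pi_i(t)$ over all $i$ and $|t|\le K$. Consider the nonempty compact convex set of pairs $(w,s)\in\mathbb R^m\times\mathbb R^{2m-1}$ with $w_i\ge\delta$, $\sum_iw_i=1$ and $\rho_je^{-K}\le s_j\le\rho_je^K$.

Given such a pair, let $\Omega(z)=\prod_{j=1}^{2m-1}(1+s_jz)$ and let $\gamma$ put mass $w_i/\Omega(z_i)$ at $z_i$. By (11), $\Omega\,d\tilde\gamma$ is a probability measure. Let $Q$ be its image under $t=\log z$, and define $dP_0=dQ/(ZH)$, where $Z$ is a normalizing constant. Set $w_i^*=\int\pi_i\,dQ$. Let $s_j^*$ solve $R(s_j^*,b)=\rho_j$, noting that $R(\cdot,b)$ depends only on $P_0$ and $P_1$.

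Both $P_y$ are supported in $[-K,K]$, so

$$se^{-K}\le R(s,b)\le se^K\quad\text{for all } s\ge 0. \tag{12}$$

Hence $(w,s)\mapsto(w^*,s^*)$ maps our set continuously into itself. By Brouwer's theorem it has a fixed point. At that point $Q_0=Q/Z$ and $Q_1\{u_i\}=w_i/Z$. In the variable $z$ this says that $Z\,d\nu=\Omega\,d(\gamma-\tilde\gamma)$. By (11), $\nu$ annihilates $p/\Omega$ whenever $\deg p\le2m-1$.

In case (a), take $p=z\Omega/(1+s_jz)$ to get $b'G(s_j,b)=0$, with $R(s_j,b)=\rho_j$. In case (b) we have $\Omega=1$, and taking $p=z,\dots,z^{2m-1}$ gives $b'G(s,b)=O(s^{2m-1})$.

*Step 3: the other coordinates.* If $d=1$ then $P_0$ determines $F_0$. Otherwise let $t_1,\dots,t_{2m}$ be the atoms of $P_0$. Given $X'b=t_l$, let the component of $X$ orthogonal to $b$ be uniform on a ball in $b^\perp$ with center $\xi_l$. The component of $G(s,b)$ orthogonal to $b$ is then $\int(1+se^u)^{-1}dP_1(u)$ times

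$$W(s)-\sum_{l=1}^{2m}\frac{P_0\{t_l\}\,e^{t_l}}{1+se^{t_l}}\,\xi_l,$$

where $W$ is a $b^\perp$-valued function, analytic near $[0,\infty)$, that does not involve the balls. As the $\xi_l$ vary, the sum ranges over all $b^\perp$-valued rational functions with denominator $\prod_l(1+se^{t_l})$ and numerator of degree at most $2m-1$. We may therefore make it agree with $W$ at $s_1,\dots,s_{2m-1}$ in case (a), or up to $O(s^{2m-1})$ in case (b). The conclusions of Step 2 now hold for the whole vector $G(s,b)$.

Finally, $P_0$ has atoms on both sides of $[u_1,u_m]$. If the balls are large enough, all $x_i$ and $\bar x$ are interior to the convex hull of the support of $F_0$. So Owen's conditions and (10) hold. Part (a) follows from (5), and part (b) from Lemma 4 and Theorem 6. $\square$

### 4.2 Constant and Nearly Constant Slopes

Now let $F_1$ be arbitrary. Write $\xi_y(t)=E(X\mid X'b=t,\,Y=y)$.

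**Theorem 8** *For $b\in\mathbb R^d$ the following are equivalent.*

*(a) The set of $\rho$ with $\beta(\rho)=b$ has an accumulation point in $(0,\infty)$.*

*(b) $\beta(\rho)=b$ for every $\rho>0$.*

*(c) $dP_1(t)=e^{c+t}dP_0(t)$ for some $c$, and $\xi_1=\xi_0$ almost surely under $P_0$.*

*When they hold, $\alpha(\rho)=c+\log\rho$. For $d=1$ and $b\ne0$, they hold if and only if $dF_1(x)=e^{c+bx}dF_0(x)$, that is, if and only if the logistic model is correct with slope $b$.*

**Proof:** Suppose first that $dP_1=e^{c+t}dP_0$. For $a=c+\log\rho$ we have $\rho\,\sigma(-a-t)\,dP_1(t)=\sigma(a+t)\,dP_0(t)$. Hence $R(e^a,b)=\rho$, and

$$\frac{\partial\ell_\rho}{\partial\beta}(a,b)=\int\sigma(a+t)\{\xi_1(t)-\xi_0(t)\}\,dP_0(t). \tag{13}$$

Thus (c) implies (b) and the formula for $\alpha(\rho)$. Clearly (b) implies (a).

Assume (a). Since $R(\cdot,b)$ is a homeomorphism, (5) shows that the zeros of $D$ have a finite accumulation point. By (7) and Lemma 3, applied to $d\eta=\sigma\,d\nu$, we get $\nu=0$. Lemma 2 gives the first half of (c). Then (13) vanishes for a set of $a$ with a finite accumulation point. Each component of $\sigma(\xi_1-\xi_0)\,dP_0$ is a finite measure, because $\sigma\,dP_0$ is dominated by both $dP_0$ and $e^{-c}dP_1$. Lemma 3 gives the second half. $\square$

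Nothing is assumed about the intercept in (a) or (b). The familiar correction by $\log\rho$ is a conclusion. Condition (c) says that the logistic model is right for the index $X'b$, and that given this index the two classes have the same mean predictor.

The next theorem says how close to this a nearly constant slope brings us. Let $P_b$ be the distribution of $X'b$ under $F_b$. Let $W_1(P_1,P_b)$ be the supremum of $\int f\,d(P_1-P_b)$ over 1-Lipschitz functions $f$.

**Theorem 9** *Let $F_0$ and $F_1$ be supported in $\|x\|\le M$, and let $0<\rho_1<\rho_2$ and $0<\varepsilon\le1/2$. If $\|\beta(\rho)-b\|\le\varepsilon$ for all $\rho\in[\rho_1,\rho_2]$, then*

$$W_1(P_1,P_b)\le\frac C{\log(1/\varepsilon)},$$

*where $C$ depends only on $M$, $\|b\|$, $\rho_1$ and $\rho_2$. The order $1/\log(1/\varepsilon)$ cannot be improved, even for $d=1$.*

**Proof:** Put $K=M\|b\|$. The constants below depend only on the four listed quantities, and $C$ may change from line to line. Note that $\nu$ has total variation at most $2(1+2K)$.

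*Step 1: $D$ is small on an interval.* Let $a(\rho)$ solve $R(e^a,b)=\rho$. The function $\alpha(\rho)+x'\beta(\rho)$ lies between $\alpha(\rho)\pm M\varepsilon+x'b$, and $R$ increases with the linear predictor. So $|a(\rho)-\alpha(\rho)|\le M\varepsilon$, and the predictors $a(\rho)+x'b$ and $\alpha(\rho)+x'\beta(\rho)$ differ by at most $2M\varepsilon$. The integral

$$\iint b'(\tilde x-x)\,\sigma(\alpha+x'\beta)\,\sigma(-\alpha-\tilde x'\beta)\,dF_0(x)\,dF_1(\tilde x)$$

equals $D(a(\rho))$ for the first predictor and $0$ for the second. Hence $|D|\le C\varepsilon$ on $[a(\rho_1),a(\rho_2)]$. This interval has length at least $\frac12\log(\rho_2/\rho_1)$, because $0<\partial\log R(e^a,b)/\partial a<2$. Its midpoint $a_0$ satisfies $|a_0|\le C$, by (12).

*Step 2: $\nu$ is small on Lipschitz functions.* Put $q=\sigma(a_0+v)$ and

$$\Phi(w)=\int\frac q{1-wq}\,d\nu=\sum_{j\ge0}w^j\int q^{j+1}\,d\nu.$$

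Then $D(a_0+\tau)=e^\tau\Phi(1-e^\tau)$. So $\Phi$ is analytic and bounded by $C$ on the disc $|w|\le1/2$, and it is bounded by $C\varepsilon$ on a fixed real interval around $0$. For such a function, the two constants theorem (Ransford, 1995, Section 4.3) gives $|\Phi|\le C\varepsilon^\theta$ on $|w|\le1/4$, with $\theta>0$ depending only on the interval. By Cauchy's estimates, $|\int q^j\,d\nu|\le C4^j\varepsilon^\theta$ for all $j\ge0$.

Let $\varphi$ be bounded by $1$ and 1-Lipschitz on $[-K,K]$. As a function of $q$ it extends to a bounded $C$-Lipschitz function on $[0,1]$. By Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7), it is uniformly within $C/l$ of a polynomial of degree $l$. That polynomial has bounded coefficients in the Chebyshev basis $T_j(2q-1)$. The absolute values of the coefficients of $T_j(2q-1)$ sum to $|T_j(-3)|\le6^j$. Therefore $|\int\varphi\,d\nu|\le C/l+C\,24^l\varepsilon^\theta$. Taking $l=\lceil\theta\log(1/\varepsilon)/(2\log24)\rceil$ gives

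$$\Bigl|\int\varphi\,d\nu\Bigr|\le C/\log(1/\varepsilon). \tag{14}$$

*Step 3: from $\nu$ to $P_1-P_b$.* On $[-K,K]$ define $Z(u)=\int h(u-t)\,dP_0(t)$ and the Markov kernel $\mathcal P(u,dt)=h(u-t)\,dP_0(t)/Z(u)$. By the symmetry of $\kappa$, the measure $Z\,dP_b$ is invariant for $\mathcal P$. Also $\mathcal P(u,\cdot)\ge e^{-2K}P_0$, so $\mathcal P$ contracts the oscillation of a function by the factor $1-e^{-2K}$.

Let $f$ be 1-Lipschitz with $\int f\,dP_b=0$. Then $f/Z$ has mean zero under the invariant measure, so $\varphi=\sum_{j\ge0}\mathcal P^j(f/Z)$ converges uniformly and $|\varphi|\le C$. Since $\varphi=f/Z+\mathcal P\varphi$ and $h$ is smooth, $\varphi$ is $C$-Lipschitz. Now

$$\int\varphi\,d\nu=\int Z\,(\varphi-\mathcal P\varphi)\,dP_1=\int f\,dP_1,$$

and the bound follows from (14).

*Step 4: optimality.* Take $F_0=U(-1,1)$ and $b=1$. Let $F_1$ be the $m$ point Gauss rule for $F_b$, which is a probability measure on $(-1,1)$ matching $F_b$ on polynomials of degree $2m-1$. At the point $(a,1)$ with $a=\log(\rho/c_0)$, the gradient of $\ell_\rho$ is

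$$\rho\int(1,x)'\,\sigma(-a-x)\,d(F_1-F_b)(x).$$

The integrand is analytic and bounded in a fixed complex neighborhood of $[-1,1]$, so polynomials approximate it at a geometric rate. The gradient is thus $O(e^{-cm})$ for some $c>0$, uniformly on $[\rho_1,\rho_2]$. The $F_0$ term makes $\ell_\rho$ strongly concave on the unit ball around $(a,1)$, uniformly in $m$ and these $\rho$. So the hypothesis holds for large $m$ with $\varepsilon=Ce^{-cm}$. On the other hand $F_b$ has a bounded density, so its mean distance from any $m$ points is at least a constant times $1/m$. Hence $W_1(P_1,P_b)$ is at least a constant times $1/\log(1/\varepsilon)$. $\square$

### 4.3 Monotone Slopes

When the slope does move, the curvature of the true log odds can tell us which way. The proof uses the single crossing arguments of total positivity (Karlin, 1968).

**Theorem 10** *Let $d=1$ and $\mu_1\ne\mu_0$. Suppose that $dF_1=e^{\lambda}dF_0$, where $\lambda$ is a real function on an open interval carrying $F_0$ and is not almost surely equal to an affine function. If $\lambda$ is concave, then $|\beta(\rho)|$ is strictly increasing in $\rho$. If $\lambda$ is convex, then $|\beta(\rho)|$ is strictly decreasing in $\rho$.*

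**Proof:** Exchanging the classes replaces $(\lambda,\rho,\beta)$ by $(-\lambda,1/\rho,-\beta)$, so it suffices to treat concave $\lambda$. By reflection we may take $\mu_1>\mu_0$. Concavity of $\ell_\rho$ and (4) show that $\beta(\rho)-b$ has the sign of $G(s,b)$ when $R(s,b)=\rho$. Taking $b=0$ shows that $\beta(\rho)>0$, as in Owen and Roediger (2014).

Fix $\rho_0$, and put $b=\beta(\rho_0)$ and $a_0=\alpha(\rho_0)$. Then $D(a_0)=0$, and we must show that $D(a)>0$ for $a>a_0$. Write $dP_1=e^tr(t)\,dP_0$, where $r(t)=e^{\lambda(t/b)-t}$ is log-concave. By the symmetry of $\kappa$,

$$S(v)\equiv\nu((v,\infty))=\iint_{t\le v<u}\kappa(t,u)\{r(u)-r(t)\}\,dP_0(t)\,dP_0(u).$$

We claim that there are no $v<v'$ with $S(v)<0<S(v')$. This is clear if $r$ is monotone. Otherwise let $v_0$ be a mode of $r$.

Suppose first that $v<v'\le v_0$. For $t\le v'$ put

$$\varphi(t)=\int_{u>v'}\kappa(t,u)\{r(u)-r(t)\}\,dP_0(u).$$

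Let $t<t'\le v'$ and $\varphi(t)<0$. On $u>v'$, the difference $r(u)-r(t)$ is nonnegative before some point $u_*$ and negative after it. The ratio $\kappa(t',u)/\kappa(t,u)$ is nondecreasing in $u$, because $h$ is log-concave. Since also $r(t')\ge r(t)$,

$$\varphi(t')\le\int_{u>v'}\kappa(t',u)\{r(u)-r(t)\}\,dP_0(u)\le\frac{\kappa(t',u_*)}{\kappa(t,u_*)}\,\varphi(t)<0.$$

Now $S(v)\ge\int_{t\le v}\varphi\,dP_0$, because pairs with $t\le v<u\le v'$ have $r(u)\ge r(t)$. If $S(v)<0$, then $\varphi$ is negative at some $t\le v$, and hence on all of $(v,v']$. It follows that $S(v')=\int_{t\le v'}\varphi\,dP_0<0$.

Suppose next that $v_0\le v<v'$. For $u>v$ put $\chi(u)=\int_{t\le v}\kappa(t,u)\{r(u)-r(t)\}\,dP_0(t)$. Let $v<u<u'$ and $\chi(u')>0$. On $t\le v$, the difference $r(u')-r(t)$ changes from positive to nonpositive, and $\kappa(t,u)/\kappa(t,u')$ is nonincreasing. As $r(u)\ge r(u')$, the same comparison gives $\chi(u)>0$. Since $S(v')\le\int_{u>v'}\chi\,dP_0$ and $S(v)=\int_{u>v}\chi\,dP_0$, we find that $S(v')>0$ implies $S(v)>0$.

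In the remaining case $v<v_0<v'$, the inequalities $S(v)<0<S(v')$ would make $S(v_0)$ both negative and positive. This proves the claim.

By (7) and Fubini's theorem, $D(a)=\int\sigma'(a+v)S(v)\,dv$. Lemma 2 gives $\nu\ne0$, so $S$ is not zero almost everywhere. As $D(a_0)=0$, the claim provides a finite $v_*$ with $S\ge0$ to its left and $S\le0$ to its right. For $a>a_0$ the ratio $\psi(v)=\sigma'(a+v)/\sigma'(a_0+v)$ is strictly decreasing. Therefore

$$D(a)=\int\{\psi(v)-\psi(v_*)\}\,\sigma'(a_0+v)\,S(v)\,dv>0.\qquad\square$$

## 5. Illustration

Let $F_y=N(\mu_y,\Sigma_y)$ with nonsingular $\Sigma_y$, and let $\Delta=\mu_1-\mu_0\ne0$. By Lemma 4, applied to each class in turn, the path runs from $\Sigma_0^{-1}\Delta$ at $\rho=0$ to $\Sigma_1^{-1}\Delta$ as $\rho\to\infty$. For $d=1$ and unequal variances, Theorem 10 says that it does so strictly monotonically. The two infinitely imbalanced limits then bracket every slope obtainable by reweighting the classes.

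In any dimension, this path is constant exactly when its two ends agree. Indeed, suppose that $\Sigma_0b=\Sigma_1b=\Delta$. Then $X'b$ has variance $b'\Delta$ in both classes, and its two means differ by $b'\Delta$. Moreover $\xi_y(t)=\mu_y+\Delta(t-b'\mu_y)/b'\Delta$ does not depend on $y$. So Theorem 8(c) holds. For $d\ge2$ this allows $\Sigma_0\ne\Sigma_1$, and so (c) cannot be strengthened to correctness of the full model.

Our second illustration is the chemical compound data in Owen (2007, Section 5). Owen replaced the 608 active compounds either by one point at $\bar x$ or by 608 copies of $\bar x$. He remarked that the single point reproduced the original slope more closely, although only the copies preserve the class ratio. Equation (9) suggests why. All three fits have the same limit $b$. With

$$U=V^{-1}\int(x-\bar x)L\,dF_b,\qquad \hat U=V^{-1}\int(x-\bar x)L\,dF_1,$$

their first order displacements from $b$ are $(n/N)(U-\hat U)$ for the original data, $U/N$ for the single point, and $(n/N)U$ for the copies. When the logistic model is roughly right, $\hat U$ is close to $U$, and the original displacement nearly cancels. Collapsing the rare class removes $\hat U$ and with it the cancellation. The displacement that remains is $n$ times smaller for one point than for $n$ copies. This is a first order explanation, and we have not refitted those data.

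## 6. Discussion

### 6.1 Reweighting as a Model Check

Refitting with a second class weight and comparing slopes is a specification check of the kind introduced by Hausman (1978). Theorem 8 says exactly what such a check can detect in the population. If (c) fails at $b=\beta(\rho_0)$, then only countably many ratios give that same slope. A second ratio drawn from any continuous distribution therefore reveals the failure with probability one, much as a random parameter does in Bierens (1990). With one predictor and unequal class means, every departure from the model is detected in this way.

The check has two limitations. By Theorem 7, any fixed finite list of ratios can be fooled. By the example in Theorem 9, a discrepancy of size $1/m$ may move the slope by only $e^{-cm}$.

### 6.2 Scope

The results depend on the loss. For the exponential loss $\rho\int e^{-(\alpha+x'\beta)/2}dF_1+\int e^{(\alpha+x'\beta)/2}dF_0$, a change in $\rho$ is absorbed by the intercept and an overall factor. Its slope never moves, however wrong the model is.

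We have studied repetition of the slope vector. The ranking of cases depends only on its direction, and we do not know how to characterize the pairs $F_0,F_1$ for which the direction alone is constant. We also leave open the analogue of Theorem 8 for three or more classes.
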